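\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Win}{W_{\mathrm{in}}}
\newcommand{\Wout}{W_{\mathrm{out}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Dimension of Dominant Manifolds in Nonlinear Reservoir Computing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training a Reservoir Computing (RC) network adds low-rank feedback to a contracting system. In linear reservoirs this feedback is known to create a dominant invariant subspace. We determine how large the corresponding manifold of a nonlinear reservoir can be. For a continuous-time reservoir with $d$ inputs, recurrent weights of norm at most $g<1$ and feedback of norm at most $G$, we show that every attractor has dimension $O\big(d\,G^{d/(d+1)}/(1-g)\big)$, for any number of neurons and any training rule. We then construct $\tanh$ reservoirs in which least squares training generates an attracting dominant manifold of this dimension, up to an absolute constant, for all $d$, all $g\ge 1/2$ and all large $G$. In the same regime, a linear reservoir has only $O\big(d\log G/(1-g)\big)$ dominant modes. Consequently, Jacobian spectra can miss almost all dominant modes of a trained nonlinear reservoir, and differential $p$-dominance with a constant metric can fail to certify them.
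\end{abstract}

\section{Introduction}

A trained recurrent network often behaves as if it had far fewer degrees of freedom than neurons. Reservoir Computing (RC) \cite{Jaeger,Maass} is a natural setting in which to ask how many it can have. The untrained reservoir forgets its initial state, so all of its persistent dynamics come from the trained feedback, whose rank is at most the number $d$ of inputs. Kaplan, Padoan and Bizyaeva \cite{KPB} described these dynamics for linear reservoirs. They showed that least squares training creates one dominant mode for each direction excited by the data, and that at most $d$ modes move when the recurrent matrix is a multiple of the identity. They also noted that general reservoirs can have more than $d$ dominant modes, and proposed differential $p$-dominance as a route to a nonlinear theory. Our aim is to find how far such a theory can go.

We measure a reservoir by the norm $g<1$ of its recurrent matrix and the norm $G$ of its feedback. For $g\ge1/2$ and large $G$, we prove that the largest dimension of a dominant manifold that training can generate is
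\begin{equation}
\frac{d\,G^{d/(d+1)}}{1-g}
\label{eq:law}
\end{equation}
up to absolute constants. The upper bound holds for every readout and every network size. The lower bound is attained by $\tanh$ reservoirs trained by ordinary least squares, with zero training error. For one input and fixed $g$, a dominant manifold of dimension $p$ therefore requires gain of order $p^2$, and this gain suffices. A linear reservoir needs gain exponential in $p$. Thus dimension bounds independent of the network size survive the passage to nonlinear reservoirs, while the spectral explanation for them does not.

Section~\ref{sec:background} fixes the model and the notions of dominance. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} gives the matching construction. Section~\ref{sec:limits} draws the consequences for differential dominance, and Section~\ref{sec:discussion} lists what remains open.

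\section{Background}\label{sec:background}

\subsection{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the \emph{spectral} norm of a matrix, $e_j$ for the standard basis vectors, and $X^\dagger$ for the pseudoinverse. The product of the $k$ largest singular values of $X$ is $\vol_k[X]$. By Weyl's inequality \cite{HJ}, a product of $k$ eigenvalues of $X$ has modulus at most $\vol_k[X]$. Eigenvalues are counted with algebraic multiplicity. A symmetric matrix has inertia $(q,0,n-q)$ if it has $q$ negative and $n-q$ positive eigenvalues. Convergence in $C^1_{\rm loc}$ is uniform convergence of maps and their first derivatives on compact sets. The flow of a vector field is denoted by $\varphi^t$.

\subsection{Reservoir Computing}

We use the model of \cite{KPB}, with time scaled so that the leak rate is one:
\begin{equation}
\dot r=-r+f(Wr+\sigma)+\Win u,\qquad r\in\R^n,\quad u\in\R^d,\quad 1\le d<n.
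\label{eq:open}
\end{equation}
In the infinite-data limit, least squares training on a bounded signal $u$ returns
\begin{equation}
\Wout=C_{ur}C_{rr}^\dagger,\qquad
C_{ur}=\lim_{t\to\infty}\frac1t\int_0^t ur^\top,\qquad
C_{rr}=\lim_{t\to\infty}\frac1t\int_0^t rr^\top .
\label{eq:ls}
\end{equation}
Substituting $u=\Wout r$ gives the trained reservoir
\begin{equation}
\dot r=-r+f(Wr+\sigma)+Fr,\qquad F=\Win\Wout .
\label{eq:closed}
\end{equation}
We call $\|F\|$ its \emph{gain}. The following assumption is in force throughout.

\begin{assumption}\label{ass:standing}
The activation $f$ is smooth, acts entrywise and satisfies $|f'|\le1$. Moreover, $\|W\|\le g$ with $0<g<1$, and $\|F\|\le G$ with $G\ge1$.
\end{assumption}

Two solutions of \eqref{eq:open} with the same input then approach each other at rate $1-g$, so the reservoir has the echo state property. The Jacobian of \eqref{eq:closed} is $J(r)=-I+B(r)+F$, where $\|B(r)\|\le g$ and $\rank F\le d$. We abbreviate
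\[
\Omega=G^{d/(d+1)} .
\]

\subsection{$p$-Dominance and Dominant Manifolds}

\begin{definition}[Differential dominance \cite{FS}]\label{def:lmi}
System \eqref{eq:closed} is differentially $q$-dominant with rate $\lambda\ge0$ on a set $\mathcal K$ if there are $\varepsilon>0$ and a constant symmetric matrix $P$ of inertia $(q,0,n-q)$ such that
\begin{equation}
J(r)^\top P+PJ(r)+2\lambda P\preceq-\varepsilon I\qquad\text{for all }r\in\mathcal K .
\label{eq:lmi}
\end{equation}
\end{definition}

Any matrix $J$ satisfying \eqref{eq:lmi} has $q$ eigenvalues with real part greater than $-\lambda$ and $n-q$ with real part less than $-\lambda$ \cite[Prop.~1]{FS}. The next definition expresses the same separation of rates without a choice of metric.

\begin{definition}[Dominant manifold]\label{def:manifold}
A compact connected invariant $C^1$ submanifold $\M\subset\R^n$ without boundary is \emph{dominant with rate} $\lambda>0$ if, for some $t>0$ and all $r\in\M$,

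1) the restriction of $D\varphi^t(r)$ to $T_r\M$ has all singular values greater than $e^{-\lambda t}$;

2) the map induced by $D\varphi^t(r)$ on $\R^n/T_r\M$ has norm less than $e^{-\lambda t}$.

\noindent
It is \emph{Anosov} if the flow on $\M$ is a topologically transitive Anosov flow. Its \emph{type} then consists of its dimension, the dimension of its unstable bundle, and the rate $\lambda$.
\end{definition}

An Anosov dominant manifold is both a normally attracting manifold and a hyperbolic attractor. We use three standard consequences \cite{Fenichel,HPS,FH}.
\begin{itemize}
\item[(P1)] It attracts a neighborhood, contains a hyperbolic periodic orbit, and is the support of an ergodic invariant probability measure.
\item[(P2)] Every smooth vector field that is sufficiently $C^1$-close to the given one near $\M$ has an Anosov dominant manifold of the same type. This manifold is the maximal invariant set in a fixed neighborhood of $\M$.
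\item[(P3)] If $\lambda<1$ and we append equations $\dot h=-h+\psi(r)$ with $\psi$ smooth, the extended system has an Anosov dominant manifold of the same type.
\end{itemize}
The manifold in (P3) is the graph over $\M$ of $\int_0^\infty e^{-t}\psi(\varphi^{-t}(r))\,dt$. This integral converges in $C^1$ because tangent vectors grow backward in time as $O(e^{\lambda t})$.

\section{Dominant Modes in Reservoirs of Bounded Gain}\label{sec:upper}

In this section the readout is arbitrary. We begin with an elementary eigenvalue count, which covers linear reservoirs. We then locate the spectrum of the feedback matrix, and use this to bound the growth of volumes in the nonlinear case.

\begin{lemma}[Pointwise mode count]\label{lem:frozen}
Let $0\le\lambda<1-g$. For every $r$, the number $q$ of eigenvalues of $J(r)$ with real part at least $-\lambda$ satisfies
\begin{equation}
q\le\frac{d\log(1+G/g)}{1-g-\lambda}.
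\label{eq:log}
\end{equation}
\end{lemma}

\begin{proof}
The matrix $B(r)+F$ has at least $q$ eigenvalues of modulus at least $1-\lambda$. All of its singular values are at most $g+G$, and all but $d$ of them are at most $g$. Weyl's inequality gives $(1-\lambda)^q\le g^q(1+G/g)^d$. Take logarithms and use $\log\frac{1-\lambda}{g}\ge1-g-\lambda$.
\end{proof}

For a linear reservoir $J$ is constant, so \eqref{eq:log} with $\lambda=0$ bounds the dimension $\rank C_{rr}$ of the dominant subspace found in \cite{KPB}. In the nonlinear case we need one further hypothesis, which holds whenever some compact set attracts a neighborhood of itself.

\begin{assumption}\label{ass:bounded}
The initial states whose forward trajectories under \eqref{eq:closed} are bounded contain a nonempty open set.
\end{assumption}

\begin{lemma}[Spectrum of the feedback]\label{lem:spectrum}
Under Assumption~\ref{ass:bounded}, every eigenvalue of $F$ has real part at most $14\,\Omega$.
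\end{lemma}

\begin{proof}
Let $\mathcal V\subset\mathbb C^n$ be a $d$-dimensional subspace containing the image of $F$, and let $\mu_1,\dots,\mu_d$ be the eigenvalues of $F|_{\mathcal V}$. Any $y\in\mathbb C^n$ lies in a $(d+1)$-dimensional subspace containing $\mathcal V$. That subspace is $F$-invariant, with eigenvalues $0,\mu_1,\dots,\mu_d$. Writing the modulus of the determinant of $zI-F$ on it as a product of singular values, we obtain
\begin{equation}
\|(zI-F)y\|\ge\frac{|z|\prod_{j}|z-\mu_j|}{(|z|+G)^d}\,\|y\|,\qquad z\in\mathbb C.
\label{eq:det}
\end{equation}
By Chebyshev's theorem, a monic real polynomial of degree $d+1$ reaches modulus $2R^{d+1}$ on every interval of length $4R$. Taking $R=3\Omega$, we find $a\in[2,14\,\Omega]$ with $|a\prod_j(a-\Re\mu_j)|\ge(3G)^d$. It follows that
\begin{equation}
\|(zI-F)y\|\ge\|y\|\qquad\text{whenever }\Re z=a .
\label{eq:line}
\end{equation}
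For $|z|\le2G$ this is a consequence of \eqref{eq:det}, and for $|z|>2G$ it follows from the triangle inequality.

Suppose that $F$ has an eigenvalue with real part greater than $a$. Then there is a real vector $w\neq0$ for which $e^{(F-aI)t}w$ decays exponentially as $t\to-\infty$. After scaling $w$, Assumption~\ref{ass:bounded} provides two bounded forward trajectories with $r(0)-\tilde r(0)=w$. Set
\[
v(t)=e^{(F-aI)t}w\quad(t\le0),\qquad v(t)=e^{-(a-1)t}\big(r(t)-\tilde r(t)\big)\quad(t\ge0).
\]
Then $v$ is continuous and square integrable, and $\dot v=(F-aI)v+b$ with $\|b(t)\|\le g\|v(t)\|$. The Fourier transforms satisfy $((a+i\omega)I-F)\hat v=\hat b$. By \eqref{eq:line} and Plancherel's theorem, $\|v\|_{L^2}\le\|b\|_{L^2}\le g\|v\|_{L^2}$. This forces $v=0$, a contradiction.
\end{proof}

\begin{theorem}[Dimension of trained dynamics]\label{thm:upper}
Consider \eqref{eq:closed} under Assumptions~\ref{ass:standing} and~\ref{ass:bounded}. The following hold.

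1) Every compact invariant set, and in particular every dominant manifold, has Hausdorff dimension at most
\[
\frac{18\,d\,G^{d/(d+1)}}{1-g}.
\]

2) For $0\le\lambda<1-g$, every compactly supported ergodic invariant probability measure has at most $17\,d\,G^{d/(d+1)}/(1-g-\lambda)$ Lyapunov exponents in $[-\lambda,\infty)$.
\end{theorem}

\begin{proof}
Choose an orthonormal basis of $\mathbb C^n$ whose first $d$ vectors form a Schur basis for $F|_{\mathcal V}$. In this basis $F$ is upper triangular, and only its first $d$ rows can be nonzero. Put $\theta=G^{1/(d+1)}$, so that $\theta^d=G/\theta=\Omega$, and let
\[
S=\diag(\theta^{-d},\dots,\theta^{-1},1,\dots,1).
\]
Conjugation by $S$ divides each off-diagonal entry of $F$ by at least $\theta$. Hence $SFS^{-1}$ is $\diag(\mu_1,\dots,\mu_d,0,\dots,0)$ plus $d$ rows of norm at most $\Omega$. The matrix $SB(r)S^{-1}$ splits into three parts. Its first $d$ columns have norm at most $\Omega$ each. The remaining portions of its first $d$ rows have norm at most $1$ each. Its lower right block is that of $B(r)$, and has norm at most $g$.

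Let $\Pi$ be an orthogonal projector of rank $k$. Its diagonal entries lie in $[0,1]$, and $|\operatorname{tr}(\Pi X)|\le\|X\|$ when $X$ has rank one. Lemma~\ref{lem:spectrum} therefore gives
\[
\Re\operatorname{tr}\big(\Pi\,SJ(r)S^{-1}\big)\le-k+14d\Omega+3d\Omega+gk .
\]
By Liouville's trace formula \cite{Temam}, the left side is the logarithmic growth rate, in the scaled coordinates, of the volume of a $k$-frame spanning the image of $\Pi$. Since $\|S\|\,\|S^{-1}\|=\Omega$,
\begin{equation}
\vol_k[D\varphi^t(r)]\le\Omega^k\exp\big((17d\Omega-(1-g)k)\,t\big),\qquad t\ge0 .
\label{eq:vol}
\end{equation}

For 1), let $k$ be the least integer greater than $17d\Omega/(1-g)$, so that $k\le18d\Omega/(1-g)$. We may assume $k\le n$. For large $t$, the right side of \eqref{eq:vol} is less than one. The Douady--Oesterl\'e theorem \cite{DO} states that a compact set $\mathcal K=\varphi^t(\mathcal K)$ with $\sup_{\mathcal K}\vol_k[D\varphi^t]<1$ has Hausdorff dimension at most $k$, which proves 1).

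For 2), the sum of the $k$ largest exponents is $\lim t^{-1}\log\vol_k[D\varphi^t(r)]$ for almost every $r$. If all of them are at least $-\lambda$, then \eqref{eq:vol} gives $-\lambda k\le17d\Omega-(1-g)k$.
\end{proof}

The modes created by training have been studied in several other recent works. Saqib and Padoan \cite{SP} describe the invariant manifolds embedded by exact training, and show that in the linear case the transverse eigenvalues are left undetermined. Oishi et al.\ \cite{Oishi} limit the number of slow closed-loop eigenvalues by designing an input layer of low controllability rank. The dimension of \emph{driven} reservoirs is treated in \cite{Carroll,Fadera}. The closest result to Theorem~\ref{thm:upper} is due to Jeon and Kim \cite{JK}, who bound the dimension of the signals generated by a discrete-time nonlinear reservoir by $\rank W+d$. That bound gives no reduction when $W$ has full rank, whereas Theorem~\ref{thm:upper} places no restriction on the rank of $W$ or on controllability.

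The volume method itself is classical \cite{DO,Temam}, and in the Euclidean metric it yields the weaker bound $O(dG/(1-g))$. The graded scaling $S$ is borrowed from the perturbation theory of Jordan blocks \cite{MBO}, and the weighted Plancherel argument is in the spirit of Smith's frequency-domain method \cite{Smith}.

\section{Reservoirs with Dominant Manifolds of Maximal Dimension}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is sharp for $f=\tanh$. The idea is as follows. Feedback of rank $d$ can form a chain of $d+1$ integrators with links of strength about $G$. Closing the chain with one recurrent link of bounded strength produces an amplifier that expands volumes at a rate of order $d\Omega$. A nonlinear reservoir can switch this weak link on and off, and so share the amplifier among many memory variables. Each of them leaks at a rate of order $1-g$, which leads to \eqref{eq:law}.

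To carry this out, we first reduce the problem to a latent system, and show that least squares can be made to recover the intended readout. We then design the switching schedule. Finally, we generate the schedule autonomously, through the same $d$ feedback channels.

\subsection{Reduction to a Latent System}

A \emph{network} is a finite sum $\phi(v)=\sum_ia_i\,\rho_i(b_i^\top v)$, where $a_i,b_i$ are vectors and each $\rho_i$ is either $\tanh(\cdot+\sigma_i)$ or the identity. Terms of the second kind are \emph{linear units}. The network has \emph{cost at most} $c$ if there are weights $w_i>0$ with
\begin{equation}
\sum_iw_i^{-1}a_ia_i^\top\preceq cI,\qquad\sum_iw_ib_ib_i^\top\preceq cI .
\label{eq:cost}
\end{equation}
We will use the following rules.
\begin{itemize}
\item[(C1)] Cost bounds add when networks are added. If two networks act within orthogonal subspaces, in both input and output, the larger of the two bounds suffices.
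\item[(C2)] A linear map has cost at most its norm, by the singular value decomposition. If $\phi$ has cost at most $c$, then $X\phi(Y\,\cdot)$ has cost at most $\|X\|\|Y\|c$, as one sees by multiplying the weights by $\|X\|/\|Y\|$.
\item[(C3)] Replacing a linear unit $ab^\top v$ of weight $w$ by $La\tanh(b^\top v/L)$, with weight $L^2w$, preserves \eqref{eq:cost}. The change tends to zero in $C^1_{\rm loc}$ as $L\to\infty$.
\item[(C4)] Every smooth map is a $C^1_{\rm loc}$ limit of $\tanh$ networks \cite{HSW}, each of which has finite cost.
\end{itemize}

\begin{lemma}[Realization]\label{lem:realize}
Let $\phi$ be a network of cost at most $c<g$, and let $\rank K\le d$ and $\|K\|\le G$. Suppose that
\begin{equation}
\dot v=-v+\phi(v)+Kv
\label{eq:latent}
\end{equation}
has an Anosov dominant manifold with rate less than one. Then some closed-loop $\tanh$ reservoir \eqref{eq:closed} with $d$ inputs, $\|W\|<g$ and $\|F\|\le G$ has one of the same type.
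\end{lemma}

\begin{proof}
By (C3) and (P2), we may assume that $\phi$ has no linear units. After increasing $c$ slightly, we may also assume that the weights are rational, with common denominator $k$. Split unit $i$ into $kw_i$ copies, each with output vector $a_i/(kw_i)$. This writes $\phi(v)=N\tanh(Mv+\sigma)$ with
\[
NN^\top\preceq(c/k)I,\qquad M^\top M\preceq ckI .
\]
Append units with zero input vector and zero bias, whose output vectors are the columns of $((c/k)I-NN^\top)^{1/2}$. The map $\phi$ is unchanged, and now $NN^\top=(c/k)I$.

Set $W=MN$ and $F=N^\dagger KN$. Then $\|W\|\le c$ and $\|F\|=\|K\|$, and $F$ factors through $\R^d$. Under \eqref{eq:closed}, the variable $v=Nr$ obeys \eqref{eq:latent}. The complementary variable $h=(I-N^\dagger N)r\in\ker N$ obeys $\dot h=-h+(I-N^\dagger N)\tanh(Mv+\sigma)$. The claim follows from (P3).
\end{proof}

The readout in this lemma need not be the least squares one. If the manifold lies in a proper linear subspace, many readouts fit the data exactly, and \eqref{eq:ls} may select one that destabilizes the manifold. The next lemma removes this ambiguity.

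\begin{lemma}[Exact training]\label{lem:train}
Suppose that a closed-loop $\tanh$ reservoir with $\|W\|<g$ and readout $W_*$ has an Anosov dominant manifold with rate less than one. One can add finitely many neurons, padding $\Win$ and $W_*$ with zeros and keeping $\|W\|<g$, so that the following hold.

1) The enlarged closed loop has an Anosov dominant manifold $\M$ of the same type.

2) There is a dense trajectory $r_*$ in $\M$ such that training on $u=W_*r_*$, from any initial state, gives $C_{rr}\succ0$, $\Wout=W_*$ and zero mean square error.
\end{lemma}

\begin{proof}
Let $r(t)$ be a hyperbolic periodic orbit in the manifold. Let $\mathcal E$ be the span of its coordinate functions, and call $n-\dim\mathcal E$ its \emph{deficiency}. We show that a positive deficiency can be lowered by adding one neuron.

Choose $a\ne0$ with $a^\top r(t)\equiv0$, and an index $i$ with $a_i\neq0$. Add the neuron
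\[
\dot h=-h+\tanh(b^\top r+\beta),
\]
and add $\epsilon h$ to the argument of the $i$th activation. For $\epsilon=0$ the orbit lifts to a hyperbolic periodic orbit $(r,h)$. This continues smoothly to an orbit $(r_\epsilon,h_\epsilon)$ for small $\epsilon$. We rescale its time so that its period is constant, and fix its phase by $\dot r(0)^\top(r_\epsilon(0)-r(0))=0$. Then $\delta=\partial_\epsilon r_\epsilon|_{\epsilon=0}$ is periodic, and for some $\alpha\in\R$,
\begin{equation}
\dot\delta=J(r)\delta+\alpha\dot r+e_i\operatorname{sech}^2\!\big((Wr+\sigma)_i\big)\,h,\qquad\dot r(0)^\top\delta(0)=0 .
\label{eq:response}
\end{equation}
The Floquet multiplier $1$ is algebraically simple. Hence, for every continuous periodic $h$, \eqref{eq:response} has exactly one periodic solution $(\delta,\alpha)$, and this solution depends linearly and continuously on $h$.

Fix a basis of $\mathcal E$ consisting of coordinate functions. Let $\Gamma(b,\beta)$ be the Gram determinant, in $L^2$ over one period, of this basis together with $h$ and $a^\top\delta$. The function $\Gamma$ is real analytic on $\R^{n+1}$. We claim that it is not identically zero. By Sard's theorem we can choose $(b,\beta)$ so that $b^\top r(t)+\beta$ has zeros, all of them simple. Along the ray $(Lb,L\beta)$, $L\to\infty$, the function $h$ converges uniformly to the periodic solution of
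\[
\dot h=-h+\operatorname{sign}(b^\top r+\beta).
\]
This solution is continuous but not $C^1$. By \eqref{eq:response} and $a_i\neq0$, the corresponding $a^\top\delta$ is $C^1$ but not $C^2$. All functions in $\mathcal E$ are smooth, so these two functions are linearly independent modulo $\mathcal E$. Thus $\Gamma$ has a nonzero limit along the ray, and the claim follows.

By analyticity, $\Gamma(b,\beta)\ne0$ for some arbitrarily small $(b,\beta)$. Fix such a pair. Since $\epsilon^{-1}a^\top r_\epsilon\to a^\top\delta$, the chosen coordinates of $r_\epsilon$, together with $h_\epsilon$ and $a^\top r_\epsilon$, are linearly independent for small $\epsilon\neq0$. We have added one neuron and gained at least two independent functions, so the deficiency has dropped. For small $b$ and $\epsilon$ we still have $\|W\|<g$. By (P3) and (P2), the manifold persists and contains the continued orbit.

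After finitely many steps the deficiency is zero, so $\M$ spans the state space. Let $\mathfrak m$ be an ergodic measure with support $\M$, and let $r_*$ be a Birkhoff generic trajectory for $\mathfrak m$. It is dense in $\M$, and it solves \eqref{eq:open} with $u=W_*r_*$. Every other solution with this input converges to it exponentially. Therefore the mean square error of $W_*$ is zero, $C_{rr}=\int rr^\top d\mathfrak m\succ0$ and $C_{ur}=W_*C_{rr}$. Formula \eqref{eq:ls} now gives $\Wout=W_*$.
\end{proof}

\subsection{Sharing One Amplifier Among Many Modes}

For the rest of this section let $1/2\le g<1$ and $G\ge10^8$, and set
\[
\eta=\tfrac1{16},\qquad G_1=\tfrac{G}{400},\qquad\kappa=\tfrac32(1-g),\qquad g_1=1-\kappa\in[\tfrac14,g).
\]
The state is $v=(x,z,y)\in\R^{d+1}\times\R^m\times\R^m=\R^\nu$. The integrator chain and its closing link act only on $x$, and are given by
\[
A=G_1\sum_{j=1}^de_je_{j+1}^\top,\qquad E=\eta\,e_{d+1}e_1^\top .
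\]
The matrix $H=A+E$ is diagonalizable. Its nonzero eigenvalues are $\Lambda e^{2\pi ij/(d+1)}$, $0\le j\le d$, where $\Lambda=(\eta G_1^d)^{1/(d+1)}\ge\Omega/400$. Let $\Sigma$ be the sum of their positive real parts. Since $\operatorname{tr}H=0$,
\begin{equation}
\Sigma=\frac\Lambda2\sum_{j=0}^d\Big|\cos\frac{2\pi j}{d+1}\Big|
\ge\frac\Lambda2\sum_{j=0}^d\cos^2\frac{2\pi j}{d+1}\ge\frac{(d+1)\,\Omega}{1600}.
\label{eq:Sigma}
\end{equation}
We require the memory size $m$ to satisfy
\begin{equation}
d+1\le m<\Sigma/\kappa .
\label{eq:m}
\end{equation}
An \emph{$\epsilon$-program} of duration $T$ is a system
\begin{equation}
\dot v=\big(A-\kappa I+\alpha(t)E+U(t)\big)v+\beta(t)\psi(v),\qquad0\le t\le T.
\label{eq:program}
\end{equation}
Here $\alpha$ and $\beta$ are piecewise constant with values in $\{0,1\}$, the matrix $U$ is piecewise continuous with entries in $[-\epsilon,\epsilon]$ and vanishes when $\beta=1$, and $\psi$ is a network of cost at most $\epsilon$.

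\begin{lemma}[Time sharing]\label{lem:program}
Assume \eqref{eq:m}. For every $\epsilon>0$ and every smooth $\Psi:\R^m\to\R^m$, the map $(x,z,y)\mapsto(0,\Psi(z),0)$ is a $C^1_{\rm loc}$ limit of time-$T$ maps of $\epsilon$-programs with $T\to\infty$.
\end{lemma}

\begin{proof}
Call a matrix \emph{attainable} if it is the transition matrix of an $\epsilon$-program with $\beta\equiv0$. Products of attainable matrices are attainable.

\emph{Step 1: changes of basis.} Changing the last row of the $x$-block of $A$ produces a scaled companion matrix. We can thus give this block the simple eigenvalues $2\pi ik/t_0$, $k=-d,-d+2,\dots,d$, by a real change that tends to zero as $t_0\to\infty$. For every large $t_0$ we obtain a matrix $A'$ with $\|A'-A\|\le\epsilon/2$ and $e^{A't_0}=I$. In particular,
\begin{equation}
e^{-\kappa t}I\ \text{ is attainable for all sufficiently large }t.
\label{eq:wait}
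\end{equation}
Fix one such pair $A',t_0$. Given $Q$ with $\det Q>0$, choose a smooth path $Y$ of invertible matrices with $Y(0)=I$ and $Y(1)=Q$. Let $t_1$ be a multiple of $t_0$, and put $\Phi(t)=e^{A't}Y(t/t_1)$. Then $\Phi(t_1)=Q$ and
\[
\dot\Phi\Phi^{-1}=A'+t_1^{-1}e^{A't}Y'Y^{-1}e^{-A't}.
\]
Since $e^{A't}$ is periodic, the right side is within $\epsilon$ of $A$ for large $t_1$. Hence $e^{-\kappa t_1}Q$ is attainable.

\emph{Step 2: amplification.} Call a matrix $X$ \emph{available} if there is a constant $c>0$ such that $c\,e^{\tau(X-\kappa I)}$ is attainable for all $\tau\ge0$. Setting $\alpha=1$ shows that $H$ is available. By Step 1, so is $QHQ^{-1}$ whenever $\det Q>0$. The condition on the sign is immaterial, because $H$ commutes with the reflection $y_1\mapsto-y_1$. Moreover, an average of commuting available matrices is available, since we can divide the time $\tau$ equally among them.

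Let $\Delta$ be a diagonal matrix listing the real parts of the eigenvalues of $H$ in any order. The real canonical form shows that $H$ is similar to both $\Delta+Z$ and $\Delta-Z$, for a skew-symmetric $Z$ commuting with $\Delta$. Hence $\Delta$ is available. Since $m\ge d+1$, we can place all its positive entries in the $z$-coordinates and all its negative entries outside them. Now average over the permutations that preserve the set of $z$-coordinates. With $\Pi$ denoting the projector onto these coordinates, we find that
\[
\frac\Sigma m\,\Pi-\frac{\Sigma}{\nu-m}\,(I-\Pi)
\]
is available. The corresponding attainable matrix multiplies $z$ by $c\,e^{(\Sigma/m-\kappa)\tau}$, which tends to infinity by \eqref{eq:m}. It multiplies the other coordinates by a factor tending to zero. Using \eqref{eq:wait}, we can reduce the first factor to any prescribed $\varrho>0$. Thus $\varrho\Pi$ is a limit of attainable matrices whose durations tend to infinity. By Step 1 with $Q(x,z,y)=(x,y,-z)$, the same is true of
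\[
R_\varrho(x,z,y)=(0,\varrho y,0)\qquad\text{for every }\varrho>0.
\]

\emph{Step 3: one nonlinear operation.} By (C4) we may assume that $\Psi$ is a network. Let $\psi(v)=(0,0,\gamma\Psi(z))$, where $\gamma>0$ is so small that $\psi$ has cost at most $\epsilon$. Run \eqref{eq:program} for a time $t$ with $\beta=1$, $\alpha=0$ and $U=0$. Starting from $(0,z,0)$, the last component becomes
\[
y=\gamma\int_0^te^{-\kappa(t-\tau)}\Psi(e^{-\kappa\tau}z)\,d\tau ,
\]
and $y/(\gamma t)\to\Psi(z)$ in $C^1_{\rm loc}$ as $t\to0$. Fix a small $t$. Precede this operation by an attainable approximation of $\Pi$, and follow it by one of $R_{1/(\gamma t)}$. This gives the required programs.
\end{proof}

\subsection{Closing the Loop}

A program needs a clock. A contracting reservoir can sustain a clock only through its feedback, and the amplifier already occupies all $d$ channels. We therefore let the two share a channel. The effect of the clock on the chain will be cancelled exactly, and the reverse effect will be made negligible by giving the clock a large amplitude.

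\begin{lemma}[Autonomous execution]\label{lem:clock}
Let $m=4\ell$ satisfy \eqref{eq:m}, with $\ell$ an integer. Then some system \eqref{eq:latent}, with cost less than $g$, $\rank K\le d$ and $\|K\|\le G$, has an Anosov dominant manifold of dimension $2\ell+1$, unstable dimension $\ell$ and rate at most $(1-g)/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the return map.} Embed the torus $\mathbb T^{2\ell}$ in the $z$-space $\R^{4\ell}$ as a product of unit circles. Let $\mathcal A$ be the product of $\ell$ copies of the toral automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Choose a smooth $\Psi$ that, near the torus, is the nearest-point projection followed by $\mathcal A$. In tubular coordinates $(\vartheta,w)$ around this torus in $\R^\nu$, the limit map of Lemma~\ref{lem:program} is
\[
(\vartheta,w)\mapsto(\mathcal A\vartheta,0).
\]
Call a diffeomorphism \emph{good} if its $C^1$ distance from this map, on a fixed closed tube, is less than $\delta$. For small $\delta$, a good map sends the graph of any $1$-Lipschitz function $w(\vartheta)$ in the tube onto the graph of an $O(\delta)$-Lipschitz function. This graph transform contracts both values and slopes by a factor $O(\delta)$, so it has a $C^1$ fixed point \cite{HPS}. On the resulting invariant torus the map is $C^1$-close to $\mathcal A$, and is therefore a transitive Anosov diffeomorphism with unstable dimension $\ell$. The least singular value of $\mathcal A$ is $(3-\sqrt5)/2>1/3$. We fix $\delta$ so small that, on the invariant torus of every good map, the tangential singular values exceed $1/3$ and the normal derivative has norm less than $1/10$.

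\emph{Step 2: the clock.} The oscillator $\ddot\zeta=-\zeta+(1-\zeta^2-\dot\zeta^2)\dot\zeta$ has the limit cycle $\zeta=\cos t$, with nontrivial multiplier $e^{-2\pi}$. By (C4), we can fix a network $\chi$ such that $\ddot\zeta=\chi(\zeta,\dot\zeta)$ has a limit cycle, of period $T_0$ say, with multiplier less than $1/10$. For $T\ge T_0$, put $\omega=T_0/T$, $\xi_1(t)=\zeta(\omega t)$ and $\xi_2=\eta\dot\xi_1$. Then
\begin{equation}
\dot\xi=-\xi+A_c\xi+\phi_c(\xi),\qquad
A_c=\begin{pmatrix}1&\eta^{-1}\\0&1\end{pmatrix},\qquad
\phi_c(\xi)=\eta\omega^2\,\chi\Big(\xi_1,\frac{\xi_2}{\eta\omega}\Big)e_2 .
\label{eq:clock}
\end{equation}
This system has a cycle of period $T$ with the same multiplier. By (C2), the cost of $\phi_c$ is $O(1/T)$.

Choose $\epsilon>0$ with $(2\nu^2+1)\epsilon\le(g-g_1)/2$. By Lemma~\ref{lem:program}, we can fix an $\epsilon$-program with a good time-$T$ map, where $T$ is so large that $\phi_c$ has cost at most $(g-g_1)/4$, that $e^{-T}<1/10$, and that $\lambda:=(\log5)/T\le(1-g)/2$.

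\emph{Step 3: the gates.} Write $U(t)$ as a combination of the $2\nu^2$ matrices $\pm\epsilon e_ie_j^\top$ with coefficients in $[0,1]$. On the intervals where $\beta=0$, approximate these coefficients weakly by step functions with values in $\{0,1\}$. Transition matrices are continuous under bounded weak convergence of the coefficients, so the time-$T$ map remains good. The program now reads
\[
\dot v=(A-\kappa I)v+\sum_j\alpha_j(t)\phi_j(v),\qquad\alpha_j(t)\in\{0,1\}.
\]
Here $\phi_1(v)=Ev$ acts within the $x$-space and has cost at most $\eta$. The other $\phi_j$ have total cost at most $(g-g_1)/2$. By (C3) we may replace all their linear units by $\tanh$ units, keeping these properties.

Define $\phi_j(v;s_j)$ by replacing each $\tanh(\zeta)$ in $\phi_j$ with
\begin{equation}
\tfrac12\big[\tanh(\zeta+s_j)+\tanh(\zeta-s_j)\big].
\label{eq:gate}
\end{equation}
Then $\phi_j(\cdot\,;0)=\phi_j$, and $\phi_j(\cdot\,;s_j)\to0$ in $C^1_{\rm loc}$ as $s_j\to\infty$. These maps and their derivatives are bounded uniformly in $s_j$. Let $s_j^*(t)$ be smooth and $T$-periodic, equal to zero when $\alpha_j=1$ and to a large constant when $\alpha_j=0$, apart from short transition intervals. If the constant is large enough and the intervals are short enough, the time-$T$ map of
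\begin{equation}
\dot v=(A-\kappa I)v+\sum_j\phi_j(v;s_j)
\label{eq:data}
\end{equation}
is good for every continuous $s(t)$ that is uniformly close enough to $s^*(t)$.

The cycle $\xi(t)$ of \eqref{eq:clock} is an embedded circle. By (C4), there is a network $\phi_s$ for which $\phi_s(\xi(t))$ approximates $s^*(t)+\dot s^*(t)$ uniformly to any desired accuracy. The periodic solution of
\begin{equation}
\dot s=-s+\phi_s(\xi)
\label{eq:gates}
\end{equation}
then approximates $s^*$ to the same accuracy. We fix $\phi_s$ so that the resulting time-$T$ map of \eqref{eq:data} is good.

Equations \eqref{eq:clock}, \eqref{eq:gates} and \eqref{eq:data} form an autonomous triangular system. Transporting the invariant torus once around the cycle of $(\xi,s)$ gives an invariant $C^1$ manifold of dimension $2\ell+1$. The flow on it is the suspension of a transitive Anosov map. Over $k$ periods, tangent vectors retain at least a constant multiple of $3^{-k}$ of their length. The normal derivative is block triangular. Its three diagonal blocks, belonging to $\xi$, $s$ and $v$, each contract by a factor less than $1/10$ per period, so its norm over $k$ periods is $O(k^210^{-k})$. The manifold is therefore dominant with rate $\lambda$.

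\emph{Step 4: rank, gain and cost.} The linear part of the $x$-equation in \eqref{eq:data} is $-x+A_xx$, where $A_x$ is the $x$-block of $g_1I+A$. The vector with entries $(-g_1/G_1)^{j-1}$, $1\le j\le d+1$, has norm at least one, and $A_x$ maps it to $g_1(-g_1/G_1)^de_{d+1}$. So the least singular value of $A_x$ is at most $\eta$. The vector $(1,-\eta)^\top$ shows the same for $A_c$. Truncating the singular value decompositions gives
\[
A_x=K_x+W_x,\qquad A_c=\hat b\hat k^\top+W_c,\qquad\|W_x\|,\|W_c\|\le\eta,
\]
where $\rank K_x\le d$, $\|K_x\|\le G_1+1$, $\|\hat k\|=\eta$ and $\|\hat b\|\le\|A_c\|/\eta\le272$. Choose a unit vector $\hat a$ in the image of $K_x$.

Pass to the variables $(v,\tilde s,\tilde\xi)=(v,Ls,L^2\xi)$, where $L$ is large. Let $K$ vanish on $(z,y,\tilde s)$, and let it act on $(x,\tilde\xi)$ by
\[
K=\begin{pmatrix}I\\ \hat b\hat a^\top\end{pmatrix}\begin{pmatrix}K_x&\hat a\hat k^\top\end{pmatrix}
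=\begin{pmatrix}K_x&\hat a\hat k^\top\\ \hat b\hat a^\top K_x&\hat b\hat k^\top\end{pmatrix}.
\]
The second factor has the same image as $K_x$, so $\rank K\le d$. Also $\|K\|\le273\,(G_1+2)<G$. Let $\phi$ be the sum of the following networks:
\begin{itemize}
\item[(a)] the map $g_1I$ on $(z,y)$;
\item[(b)] the terms $W_xx$, $-\hat a\hat k^\top\tilde\xi$ and $\phi_1(v;\tilde s_1/L)$ in the $x$-equation, and $W_c\tilde\xi$ in the $\tilde\xi$-equation;
\item[(c)] the terms $\phi_j(v;\tilde s_j/L)$, $j\ge2$, in the $v$-equation;
\item[(d)] the term $L^2\phi_c(\tilde\xi/L^2)$ in the $\tilde\xi$-equation, and $L\phi_s(\tilde\xi/L^2)$ in the $\tilde s$-equation.
\end{itemize}
The upper right block of $K$ is cancelled by the second term of (b). In the original variables, the resulting system \eqref{eq:latent} thus differs from the triangular system only by the term $L^{-2}\hat b\hat a^\top K_xx$ in the $\xi$-equation. By (P2), it has the required manifold for all large $L$.

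It remains to bound the cost of $\phi$. The gate \eqref{eq:gate} replaces a unit with output vector $a$, input vector $b$ and weight $w$ by two units with output vector $a/2$ and input vectors $(b,\pm e_j/L)$. Give each of them weight $w/2$. The first sum in \eqref{eq:cost} is unchanged, and the second changes by $O(L^{-2})$. Up to this error we may ignore the gates. By (C1), the terms (a) and (b) together cost at most $\max(g_1,4\eta)=g_1$. The terms (c) cost at most $(g-g_1)/2$. By (C2), the terms (d) cost at most $(g-g_1)/4+O(1/L)$. The total is less than $g$ for large $L$.
\end{proof}

We can now assemble the main result.

\begin{theorem}[Generation of a dominant manifold of maximal dimension]\label{thm:lower}
Let $d\ge1$, $1/2\le g<1$ and $G\ge10^8$. There exist a $\tanh$ reservoir \eqref{eq:open} with $d$ inputs and $\|W\|<g$, and a bounded signal $u$, for which the following hold.

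1) From every initial state, the limits in \eqref{eq:ls} exist, $C_{rr}\succ0$, the least squares readout has zero mean square error, and $\|\Win\Wout\|\le G$.

2) The trained reservoir \eqref{eq:closed} has an Anosov dominant manifold $\M$, with a rate $0<\lambda\le(1-g)/2$, of dimension
\[
p\ \ge\ \frac{d\,G^{d/(d+1)}}{6000\,(1-g)}
\]
and unstable dimension $(p-1)/2>d$.

3) The signal $u$ is the output of the trained reservoir along a dense trajectory in $\M$.
\end{theorem}

\begin{proof}
Put $X=(d+1)\Omega/(2400(1-g))$. By \eqref{eq:Sigma}, $X\le\Sigma/\kappa$. Since $\Omega\ge\sqrt G\ge10^4$ and $1-g\le1/2$, we also have $X\ge8(d+1)\ge16$. Let $m=4\ell$ be the largest multiple of four that is less than $X$. Then $m\ge X-4\ge8d+4$, so \eqref{eq:m} holds and $\ell>d$. Apply Lemmas~\ref{lem:clock}, \ref{lem:realize} and~\ref{lem:train}, in this order. The resulting manifold has dimension
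\[
p=2\ell+1\ge\frac X2-1\ge\frac{7X}{16}\ge\frac{d\,\Omega}{6000\,(1-g)}.\qedhere
\]
\end{proof}

The manifold $\M$ carries no degrees of freedom that are hidden from the data. By contraction, two trajectories in $\M$ with the same output on $(-\infty,0]$ coincide. Nor does its existence depend on having infinite data. Since $C_{rr}\succ0$, readouts fitted on finite intervals converge to $\Wout$, and by (P2) every sufficiently long training interval produces a manifold of the same type.

It is known that recurrent networks with unrestricted weights can approximate arbitrary dynamics \cite{FN}, and that suitable nonlinear feedback can make a fixed circuit universal \cite{MJS}. Theorem~\ref{thm:lower} differs in that the open loop is contracting, the feedback is linear and of prescribed rank, and its norm is optimal up to a constant. Several ingredients have antecedents. The change of variables in Lemma~\ref{lem:realize} is the usual reduction of low-rank networks \cite{FN,MO,JK}. Steering by small controls along a recurrent drift is classical in geometric control \cite{JS}. Sharing one fast element among many virtual ones is the principle behind delay-based reservoirs \cite{Appeltant}.

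\section{Limits of Differential Dominance for Nonlinear Reservoirs}\label{sec:limits}

In \cite{KPB}, trained nonlinear reservoirs are examined through the eigenvalues of $J(r)$ at individual states, and inequality \eqref{eq:lmi} on all of $\R^n$ is proposed as a certificate of dominance. It is classical that the pointwise eigenvalues of a time-varying system need not determine its stability \cite{MY}. Our results quantify this discrepancy for trained reservoirs.

\begin{corollary}[Undetected dominant modes]\label{cor:limits}
Consider the trained reservoir of Theorem~\ref{thm:lower}, with $G$ larger than a suitable absolute constant. The following hold.

1) At every state, $J(r)$ has at most $2d\log(1+2G)/(1-g)$ eigenvalues with real part at least $-(1-g)/2$. Nevertheless, every ergodic measure on $\M$ has at least $d\,G^{d/(d+1)}/(18000(1-g))$ positive Lyapunov exponents.

2) The reservoir is not differentially $q$-dominant on $\M$ for any $q$ and any rate in $[0,(1-g)/2]$, although $\M$ is a dominant manifold with a rate in this interval.

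3) If the reservoir is differentially $q$-dominant on $\R^n$ with any rate, then $q\ge n-d$.
\end{corollary}

\begin{proof}
Let $\ell=(p-1)/2\ge p/3$ be the unstable dimension of $\M$. Part 1) follows from Lemma~\ref{lem:frozen} and Theorem~\ref{thm:lower}.

Suppose that \eqref{eq:lmi} holds on $\M$ with a rate $\lambda\ge0$. Let $w(t)$ be a nonzero solution of the variational equation in the unstable bundle. The function $e^{2\lambda t}w(t)^\top Pw(t)$ is strictly decreasing and tends to zero as $t\to-\infty$, so it is negative. Hence $P$ is negative definite on an $\ell$-dimensional subspace, and $q\ge\ell$. If $\lambda\le(1-g)/2$, then part 1) also bounds $q$, since $q$ counts the eigenvalues of $J(r)$ with real part greater than $-\lambda$. Together these bounds give $\sqrt G\le36000\log(1+2G)$, which is false for large $G$. This proves 2).

For 3), choose $r$ that is not orthogonal to any nonzero row of $W$. As $L\to\infty$ the activations of the corresponding neurons saturate, so $J(Lr)\to-I+F$. This limit also satisfies \eqref{eq:lmi}, and it has the eigenvalue $-1$ with multiplicity at least $n-d$. Therefore $q\le d$ or $q\ge n-d$. The first alternative is excluded by $q\ge\ell>d$.
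\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined, up to absolute constants, the largest dominant manifold that training can generate in a contracting nonlinear reservoir of given gain. Its dimension is bounded independently of the number of neurons, as in the linear case. It grows as $G^{d/(d+1)}$, however, while the linear bound grows as $\log G$. The additional modes arise because a nonlinear reservoir can direct the same feedback channels to different modes at different times, which no single Jacobian reveals. A dominance theory covering these reservoirs at the rates in Corollary~\ref{cor:limits} will therefore need state-dependent metrics.

The construction is extremal. Its reservoir and signal are designed for the purpose, its constants are not optimized, and we have not estimated its number of neurons, which is very large. It remains open whether \eqref{eq:law} can be attained with a number of neurons proportional to the dimension of the manifold, and whether randomly generated reservoirs follow the polynomial law or the logarithmic one.

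\begin{thebibliography}{99}

\bibitem{Jaeger} H. Jaeger, ``The `echo state' approach to analysing and training recurrent neural networks,'' GMD Report 148, 2001.

\bibitem{Maass} W. Maass, T. Natschl\"ager, and H. Markram, ``Real-time computing without stable states,'' \emph{Neural Comput.}, vol.~14, 2002.

\bibitem{KPB} N. Kaplan, A. Padoan, and A. Bizyaeva, ``On dominant manifolds in reservoir computing networks,'' arXiv:2604.05967, 2026.

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge Univ. Press, 1991.

\bibitem{FS} F. Forni and R. Sepulchre, ``Differential dissipativity theory for dominance analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.

\bibitem{Fenichel} N. Fenichel, ``Persistence and smoothness of invariant manifolds for flows,'' \emph{Indiana Univ. Math. J.}, vol.~21, 1971.

\bibitem{HPS} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Math. 583. Springer, 1977.

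\bibitem{FH} T. Fisher and B. Hasselblatt, \emph{Hyperbolic Flows}. European Math. Soc., 2019.

\bibitem{Temam} R. Temam, \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}, 2nd ed. Springer, 1997.

\bibitem{DO} A. Douady and J. Oesterl\'e, ``Dimension de Hausdorff des attracteurs,'' \emph{C. R. Acad. Sci. Paris}, vol.~290, 1980.

\bibitem{SP} D. Saqib and A. Padoan, ``The internal model principle in reservoir computing,'' arXiv:2610.08987, 2026.

\bibitem{Oishi} S. Oishi, H. Yamashita, H. Suzuki, and S. Shirasaka, ``Inducing fast-slow separation enables robust learning of complex dynamics,'' arXiv:2602.11069, 2026.

\bibitem{Carroll} T. L. Carroll, ``Dimension of reservoir computers,'' arXiv:1912.06472, 2019.

\bibitem{Fadera} M. Fadera, ``On the dimension of pullback attractors in recurrent neural networks,'' arXiv:2501.11357, 2025.

\bibitem{JK} J. Jeon and J. Kim, ``Rank as a memory dial: structure and limits of low-rank echo state networks,'' arXiv:2612.05144, 2026.

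\bibitem{MBO} J. Moro, J. V. Burke, and M. L. Overton, ``On the Lidskii--Vishik--Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~18, 1997.

\bibitem{Smith} R. A. Smith, ``Massera's convergence theorem for periodic nonlinear differential equations,'' \emph{J. Math. Anal. Appl.}, vol.~120, 1986.

\bibitem{HSW} K. Hornik, M. Stinchcombe, and H. White, ``Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks,'' \emph{Neural Networks}, vol.~3, 1990.

\bibitem{FN} K. Funahashi and Y. Nakamura, ``Approximation of dynamical systems by continuous time recurrent neural networks,'' \emph{Neural Networks}, vol.~6, 1993.

\bibitem{MJS} W. Maass, P. Joshi, and E. D. Sontag, ``Computational aspects of feedback in neural circuits,'' \emph{PLoS Comput. Biol.}, vol.~3, 2007.

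\bibitem{MO} F. Mastrogiuseppe and S. Ostojic, ``Linking connectivity, dynamics, and computations in low-rank recurrent neural networks,'' \emph{Neuron}, vol.~99, 2018.

\bibitem{JS} V. Jurdjevic and H. J. Sussmann, ``Control systems on Lie groups,'' \emph{J. Differential Equations}, vol.~12, 1972.

\bibitem{Appeltant} L. Appeltant \emph{et al.}, ``Information processing using a single dynamical node as complex system,'' \emph{Nat. Commun.}, vol.~2, 2011.

\bibitem{MY} L. Markus and H. Yamabe, ``Global stability criteria for differential systems,'' \emph{Osaka Math. J.}, vol.~12, 1960.

\end{thebibliography}

\end{document}
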